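# Strategically Knowing How with Deterministic Actions: A Logic of Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of strategically *knowing how* is known to be unchanged when models are required to be finite and to have perfect recall. This paper asks what happens when actions are also deterministic. Any two of the three conditions leave the logic unchanged, but together they make *knowing how* behave like a convex hull. We show that the resulting logic is axiomatized by one additional axiom per agent, and that it is exactly the logic obtained by reading *knowing how* as convex hull on finite point configurations of arbitrary dimension. If every agent also has perfect recall of the other agents' actions, the multi-agent logic is strictly stronger, and we axiomatize it by an axiom scheme. In both settings, satisfiability is NP-complete for one agent and PSPACE-complete for each fixed number $n\ge2$ of agents.

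## 1 Introduction

The logic of strategically *knowing how* [4] adds to epistemic logic an operator $Kh_i\varphi$. It says that agent $i$ has a uniform strategy that always terminates, and terminates only where she knows $\varphi$. The logic has proved very stable. The authors of [4] asked whether perfect recall would change it, and in [9] the multi-agent version of their system was shown to be complete for finite models with perfect recall. Similar stability across notions of plan was established in [10]. In [8], a tableau procedure showed that multi-agent satisfiability is PSPACE-complete.

The tableau of [8] closes loops by blocking, and these loops pass through actions with several outcomes. Its models can therefore describe an agent who goes on making discoveries forever. A robot in a finite deterministic environment, who remembers what it has seen, cannot do this. So which statements about *knowing how* can be true of such a robot?

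The difference is visible in the language. With the agent index omitted, let
$$F(p)=Kh(Kp\vee K\neg p)\wedge\neg Kh\,p\wedge\neg Kh\neg p .$$
This says that the agent can come to know whether $p$ but cannot choose the answer. Consider
$$Kh\,\neg(F(p)\vee F(q)).\tag{1}$$
It fails for an agent with two coins, where inspecting either coin tosses both anew. It is valid on finite deterministic models with perfect recall, which we call *planning models*. As in [4, 8, 9], actions may be partial and the set of actions is not fixed in advance.

This paper proves that the following are equivalent for every formula $\varphi$ (Theorem 17):

- $\varphi$ is valid on planning models;
- $\varphi$ is provable in the system of [4, 9] with one further axiom per agent;
- $\varphi$ is valid on finite models in which *knowing how* obeys the anti-exchange law of abstract convexity;
- $\varphi$ is valid whenever finitely many belief states are placed in a Euclidean space and $Kh_i\psi$ means "the present belief state lies in the convex hull of those in which $i$ knows $\psi$".

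We then determine the complexity of this logic (Theorem 19). We also settle axiomatization and complexity when recall extends to all agents' actions (Theorem 23).

To our knowledge, determinism has not previously been studied for this logic. Perfect recall for one-step coalitional know-how is axiomatized in [13], and NP-completeness for a different, global operator based on linear plans is proved in [1]. We borrow several ideas.

- Belief states do not grow under deterministic actions [2, 11].
- The anti-exchange law and its relation to extreme points come from [3]. Our graded models correspond to the quasi-acyclic Horn theories of [6], and acyclic theories are well known to define convex geometries.
- Euclidean representations of convex geometries appear in [7], and are used for a conditional logic in [12].
- Checking modal formulas in pairs is familiar from monotone modal logic [14] and from the tableau of [8].

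Section 2 introduces planning models. Section 3 develops the connection with convexity and proves soundness. Section 4 proves completeness and the complexity bounds, Section 5 treats public recall, and Section 6 concludes.

## 2 The logic and its planning models

Fix a countably infinite set $\mathbf P$ of letters and a set $\mathbf I=\{1,\dots,n\}$ of agents, where $n\ge1$.

**Definition 1 (Language and semantics [4, 8]).** Formulas are given by
$$\varphi::=\bot\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid Kh_i\varphi .$$
A *model* has a nonempty set $W$ of states, equivalence relations $\sim_i$, action sets $\mathbf A_i$, a relation $R_a\subseteq W\times W$ for each action $a$, and a valuation. The classes of $\sim_i$ are called *$i$-cells*, and $K_i$ is interpreted as usual.

An action $a\in\mathbf A_i$ is *available* at an $i$-cell $C$ if every state of $C$ has an $R_a$-successor. Its *outcomes* are then the $i$-cells that meet $R_a[C]$. A *strategy* for $i$ assigns available actions to some $i$-cells. A *complete execution* passes from a cell to an outcome of the assigned action for as long as an action is assigned. The formula $Kh_i\varphi$ holds at the states of $C$ if, for some strategy, every complete execution from $C$ is finite and ends in a cell throughout which $\varphi$ holds.

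The set of outcomes of an available action is called a *move* from $C$. Moves are nonempty, and truth depends on actions only through moves. We often specify a model by its moves: a nonempty set $Y$ of $i$-cells becomes a move from $C$ through a fresh action of $i$ with relation $C\times\bigcup Y$. Cells of different agents are always regarded as different objects.

Let $\|\varphi\|_i$ be the set of $i$-cells throughout which $\varphi$ holds. A set $Z$ of $i$-cells is *closed* if it contains every cell that has a move included in $Z$. The least closed superset of $X$ is denoted $\mathrm{cl}_i X$. It is built from $X$ in stages, which may be transfinite in infinite models.

**Lemma 2.**

1. $\|Kh_i\varphi\|_i=\mathrm{cl}_i\|\varphi\|_i$.
2. Let $S$ be a set of $i$-cells disjoint from $\|\varphi\|_i$. If every move from a member of $S$ has an outcome that belongs to $S$ or falsifies $Kh_i\varphi$, then all members of $S$ falsify $Kh_i\varphi$.

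*Proof.* For (1), assign to each cell added to $\|\varphi\|_i$ an action whose outcomes entered the closure earlier. This strategy succeeds from every cell of the closure. From a cell outside the closure, every move has an outcome outside it, so every strategy has a complete execution that stays outside. For (2), no member of $S$ can be the first to enter the closure. ∎

**Definition 3 (Planning models).** A model is *deterministic* if every $R_a$ is a partial function. Agent $j$ *recalls* $a$ if $R_a[C]$ is a union of $j$-cells for every $j$-cell $C$. A model has *perfect recall* if each $i$ recalls all actions in $\mathbf A_i$, as in [9]. A *planning model* is a finite deterministic model with perfect recall. It is *public* if every agent recalls every action.

For example, take a finite planning domain with deterministic actions and observations. The pairs $(s,B)$, where $B$ is a belief state and $s\in B$, form a one-agent planning model under the usual belief update.

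**Definition 4 (Graded models).** A finite model is *graded* if its cells can be given ranks $r(C)\in\mathbb N$ such that $r(D)\le r(C)$ for every outcome $D$ of a move from $C$, with strict inequality whenever the move has at least two outcomes.

We say that $M'$ *covers* $M$ if there is a surjection on states that preserves the valuation, maps each $i$-cell onto an $i$-cell, and maps the moves from each cell onto the moves from its image. Every stage of $\mathrm{cl}_i$ then commutes with preimages, so the surjection preserves all formulas.

**Proposition 5.** *Every planning model is graded, and every graded model is covered by a planning model.*

*Proof.* In a planning model, the outcomes of an available action $a$ partition $R_a[C]$, and $|R_a[C]|\le|C|$. So we can take $r(C)=|C|$.

Conversely, let $M$ be graded with $m$ states, and put $s(C)=m!\,m^{r(C)}$. Then $\sum_{D\in Y}s(D)\le s(C)$ for every move $Y$ from $C$. Let $L$ be a common multiple of the integers $s(C)/|C|$, and take the state set $W\times\{1,\dots,L\}$. For each $i$-cell $C$, partition $\{1,\dots,L\}$ into blocks $B$ of size $s(C)/|C|$, and declare the sets $C\times B$ to be $i$-cells. Each has size $s(C)$.

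For each new cell $C'$ over $C$ and each move $Y$ from $C$, choose one new cell over each member of $Y$. Introduce a fresh action, defined only on $C'$, that maps $C'$ onto the union of the chosen cells. The result is a planning model covering $M$. ∎

**Proposition 6.** *Every satisfiable formula has a model with any two of the following properties: finiteness, determinism, perfect recall. Formula (1) is valid on planning models but not on all models.*

*Proof.* A satisfiable formula has a finite model [4, 8]. Realizing its moves by the relations $C\times\bigcup Y$ gives perfect recall. For the other two pairs, replace each cell $C$ by $C\times X$. If $X=W$, each move is realized by a function whose image meets exactly the required outcomes. If $X=\mathbb N$, it is realized by a function onto their union.

Write (1) as $Kh\chi$. Suppose it fails in a graded model, and take a cell of least rank where it fails. There $\chi$ is false, so $F(p)$, say, is true. The strategy for $Kp\vee K\neg p$ has at least two end cells, so each of its complete executions uses a move with several outcomes. All its end cells therefore have smaller rank and satisfy $Kh\chi$. This gives $KhKh\chi$ and hence $Kh\chi$, a contradiction.

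For a countermodel, take four disjoint two-state cells $C_p,C_{\neg p},C_q,C_{\neg q}$. In each, the indicated literal is known and the other letter is unknown. Give the first two the move $\{C_q,C_{\neg q}\}$ and the last two the move $\{C_p,C_{\neg p}\}$. Then $F(p)\vee F(q)$ holds everywhere. ∎

## 3 Convexity

### 3.1 Knowing how as a convex hull

Two $i$-cells are *twins* if $\mathrm{cl}_i\{C\}=\mathrm{cl}_i\{D\}$. Twins belong to the same closed sets, so they satisfy the same $Kh_i$-formulas.

**Definition 7.** A finite model is *convex* if it satisfies the following anti-exchange law for each $i$: whenever $Z$ is closed, $C,D\notin Z$, $C\in\mathrm{cl}_i(Z\cup\{D\})$ and $D\in\mathrm{cl}_i(Z\cup\{C\})$, the cells $C$ and $D$ are twins.

A finite model is *Euclidean* if for each $i$ there is a map $e$ from the $i$-cells to some $\mathbb R^d$, not necessarily injective, such that for all $X$,
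$$\mathrm{cl}_iX=\{C\mid e(C)\in\operatorname{conv}e[X]\}.$$

Every map $e$ arises in this way: declare $Y$ a move from $C$ whenever $e(C)\in\operatorname{conv}e[Y]$.

**Proposition 8.** *Graded models and Euclidean models are convex.*

*Proof.* Let $Z,C,D$ be as in the anti-exchange law. Draw an edge from each cell to each outcome of its moves. By induction on stages, every member of $\mathrm{cl}_i(Z\cup\{D\})\setminus Z$ has a path to $D$. So there are paths from $C$ to $D$ and, symmetrically, back. In a graded model the rank is constant along them. Hence they use only moves with one outcome, and $C,D$ are twins.

In a Euclidean model it suffices to show $e(C)=e(D)$. Otherwise
$$e(C)=\lambda e(D)+(1-\lambda)z,\qquad e(D)=\mu e(C)+(1-\mu)z'$$
with $0\le\lambda,\mu<1$ and $z,z'\in\operatorname{conv}e[Z]$. Then $(1-\lambda\mu)e(C)=(1-\lambda)z+\lambda(1-\mu)z'$, so $C\in Z$, a contradiction. ∎

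**Proposition 9.** *Every formula satisfiable in a graded model is satisfiable in a Euclidean model.*

*Proof.* Fix a graded model $M$ and an agent $i$. Call the strongly connected components of the above graph *clusters*. Cells in one cluster are twins. A move either has a single outcome in the same cluster or has all its outcomes outside the cluster. Call the latter moves *exits*.

Build a forest with one root labeled by each cluster. For each exit $Y$ from a cell in its label, a node has a separate *group* of children. The group contains two children for each $D\in Y$, both labeled by the cluster of $D$. The forest is finite.

Take a basis vector $u_v$ for each node $v$. Put $e(v)=u_v$ for roots. If $v$ belongs to a group $\Gamma$ of children of $w$, put
$$e(v)=e(w)+u_v-\frac1{|\Gamma|}\sum_{v'\in\Gamma}u_{v'} .$$
Thus $e(w)$ is the average of the points of each of its groups. We claim that, for every set $X$ of $i$-cells,
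$$\text{the label of }w\text{ is included in }\mathrm{cl}_iX\iff e(w)\in\operatorname{conv}\{e(t)\mid\text{the label of }t\text{ meets }X\}.$$

From left to right, use induction on the first stage at which a cell of the label enters the closure. That cell is in $X$ or enters through an exit, and in the latter case we average over the corresponding group.

For the converse, write $e(w)=\sum_t\lambda_te(t)$ as such a convex combination. Let $\mu(v)$ be the total weight of the subtree at $v$. Let $\delta(v)$ be $1$ if that subtree contains $w$, and $0$ otherwise. Comparing coordinates shows that $\mu=\delta$ at roots and that $\mu-\delta$ is constant on each group.

It follows that $\mu(w)=1$. This is immediate for a root. Otherwise $w$ has a sibling $v$ in its group, and $\mu(w)-1=\mu(v)\ge0$. It also follows that $\mu$ is constant on each group below $w$.

Now let $v$ be in the subtree at $w$, with $\mu(v)>0$. Either $\lambda_v>0$, or all members of some group of children of $v$ have positive $\mu$. By induction from the leaves, the label of $v$ is included in $\mathrm{cl}_iX$. This proves the claim.

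Finally, take $N$ disjoint copies of $M$ without its actions, where $N$ is at least the size of every agent's forest. For each cell, assign its copies surjectively to the nodes labeled by its cluster, and place them at the corresponding points. By the claim, in the resulting Euclidean model the closure of the set of all copies of $X$ is the set of all copies of $\mathrm{cl}_iX$. Truth is therefore preserved, by induction on formulas. ∎

### 3.2 Soundness

The system $\mathsf{SKH}$ of [4, 9] has the tautologies, the S5 axioms for each $K_i$, and
$$K_ip\to Kh_ip,\quad Kh_ip\to Kh_iK_ip,\quad Kh_ip\to K_iKh_ip,\quad Kh_iKh_ip\to Kh_ip,\quad\neg Kh_i\bot .$$
Its rules are modus ponens, substitution, necessitation for $K_i$ and monotonicity for $Kh_i$. It is sound for all models.

Call Boolean combinations of $K_i$- and $Kh_i$-formulas *$i$-subjective*. For such a formula $\chi$, the system proves $\chi\leftrightarrow K_i\chi$ and hence $\chi\to Kh_i\chi$.

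**Definition 10.** Let
$$\mathrm{Ext}_i(\alpha,\theta)\ =\ Kh_i\alpha\to Kh_i\Big(\alpha\wedge\big(Kh_i(Kh_i\alpha\wedge\theta)\to\theta\big)\Big).$$
The system $\mathsf{SKHD}$ extends $\mathsf{SKH}$ by the axiom $\mathrm{Ext}_i(p,\ Kh_iq\to Kh_ir)$ for each $i$.

The axiom is a relative of Grzegorczyk's axiom. It reflects the fact that a finite set and its extreme points have the same convex hull.

**Lemma 11.** *In a convex model, $\mathrm{Ext}_i(\alpha,\theta)$ holds whenever $\theta$ is $i$-subjective and has the same value at twin $i$-cells.*

*Proof.* Let $\bar X=\mathrm{cl}_i\|\alpha\|_i$, and choose a minimal $X_0\subseteq\|\alpha\|_i$ with closure $\bar X$. It suffices to show that each $C\in X_0$ satisfies $Kh_i(Kh_i\alpha\wedge\theta)\to\theta$.

By minimality, $C\notin\mathrm{cl}_i(X_0\setminus\{C\})$. Choose a maximal closed $Z$ with $X_0\setminus\{C\}\subseteq Z\subseteq\bar X$ and $C\notin Z$. For $D\in\bar X\setminus Z$, maximality gives $C\in\mathrm{cl}_i(Z\cup\{D\})$. Also $D\in\bar X=\mathrm{cl}_i(Z\cup\{C\})$. So $D$ is a twin of $C$.

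If $\theta$ is false at $C$, it is thus false on $\bar X\setminus Z$. Then $\|Kh_i\alpha\wedge\theta\|_i\subseteq Z$, so $Kh_i(Kh_i\alpha\wedge\theta)$ is false at $C$. ∎

Convexity does not depend on the valuation, so substitution preserves validity. Hence $\mathsf{SKHD}$ is sound for convex models, and in particular for planning models.

## 4 Completeness and complexity

In this section, "valid" and "satisfiable" refer to planning models, or equivalently to graded models, and $\vdash$ refers to $\mathsf{SKHD}$.

### 4.1 Completeness

Fix a list $H_1,\dots,H_m$ of distinct formulas $H_b=Kh_{i(b)}\psi_b$ such that all $Kh$-subformulas of $\psi_b$ occur before $H_b$. Let $\mathcal L_k$ consist of the formulas whose $Kh$-subformulas are among $H_1,\dots,H_k$. Put $H_0=\bot$.

We consider only pairs $(b,c)$ with $b\ge1$ and either $c=0$ or $i(c)=i(b)$. Write $b\preceq c$ if $H_b\to H_c$ is valid. The axioms of $\mathsf{SKH}$ give $H_b\to Kh_{i(b)}K_{i(b)}\psi_b$ and $Kh_{i(b)}H_c\to H_c$. Therefore
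$$H_b\to H_c\text{ is valid (provable)}\iff K_{i(b)}\psi_b\to H_c\text{ is valid (provable)}.\tag{2}$$
So whenever $b\not\preceq c$, some planning model has an $i(b)$-cell $D_{bc}$ satisfying $K_{i(b)}\psi_b\wedge\neg H_c$. Choose one for each such pair, and let $U$ be the disjoint union of these models.

**Definition 12 (Sketches).** A *$k$-sketch* is a finite model without actions in which each $i(b)$-cell carries a truth value for $H_b$, for $1\le b\le k$. Formulas of $\mathcal L_k$ are evaluated using these values. The sketch is *coherent* if, for indices up to $k$, it everywhere satisfies $K_{i(b)}\psi_b\to H_b$, and also $H_b\to H_c$ whenever $b\preceq c$.

**Lemma 13 (Truth lemma).** *A formula of $\mathcal L_k$ is satisfiable iff it is true at some state of a coherent $k$-sketch.*

*Proof.* A planning model yields a coherent sketch if we record the values of the $H_b$ and erase the actions.

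Conversely, add $U$ disjointly to a coherent sketch. Whenever $H_b$ is marked true at an $i(b)$-cell $C$, give $C$ the move
$$Y(C,b)=\{D_{bc}\mid 0\le c\le k,\ H_c\text{ is false at }C\text{ in the sketch}\}.$$
These cells exist by coherence, and $D_{b0}$ is among them. Giving the sketch cells a rank above all ranks in $U$ shows that the model is graded. Truth in $U$ is unchanged.

We show by induction on formulas of $\mathcal L_k$ that truth in the model agrees with truth in the sketch. Only the $Kh$ case needs an argument. If $H_b$ is marked true at $C$, all members of $Y(C,b)$ satisfy $K_{i(b)}\psi_b$, so $H_b$ is true. If $H_c$ is marked false at $C$, then $K_{i(c)}\psi_c$ is false there, by coherence and the induction hypothesis. Each move $Y(C,b)$ contains $D_{bc}$, so $H_c$ is false by Lemma 2(2). ∎

The difficulty is to determine $\preceq$. By (2), whether $k\preceq c$ for $c<k$ is a question about $\mathcal L_{k-1}$. The next three lemmas deal with the opposite direction.

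Fix $k\ge1$, and put
$$i=i(k),\qquad J=\{b\mid 1\le b<k,\ i(b)=i\},\qquad G_k=\{b\in J\mid b\not\preceq k\}.$$
For $T\subseteq J$ and $b\in T$, define the $\mathcal L_{k-1}$-formulas
$$\pi_T=\bigwedge_{c\in T}H_c\wedge\bigwedge_{c\in J\setminus T}\neg H_c,\qquad\gamma_{T,b}=\pi_T\wedge K_i\psi_b\wedge\neg K_i\psi_k .$$
A set $B\subseteq J$ *supports* $T$ if $\gamma_{T,b}$ is satisfiable for every $b\in T\setminus B$. It is *stable* if it includes every set that it supports.

The following lemma takes the place of blocking. It creates loops, but only through moves with one outcome.

**Lemma 14.** *If $B\subseteq G_k$ supports $T$, then $T\subseteq G_k$. In particular, $G_k$ is stable.*

*Proof.* For each $b\in T\setminus B$, take a coherent $(k-1)$-sketch with an $i$-cell $C_b$ satisfying $\gamma_{T,b}$. Apply the construction of Lemma 13 to their disjoint union, except that the moves from $C_b$ are now
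$$\{C_c\}\quad(c\in T\setminus B),\qquad\qquad Y(C_b,c)\cup\{D_{ck}\}\quad(c\in T\cap B).$$
All sketch cells can again be given the same rank, so the model is graded.

The induction for $\mathcal L_{k-1}$ changes only for $Kh_i$-formulas at the cells $C_b$. If $c\in T$, one of the displayed moves witnesses $H_c$. If $c\in J\setminus T$, then $H_c$ is false by Lemma 2(2) applied to $S=\{C_b\mid b\in T\setminus B\}$.

Lemma 2(2), with the same $S$, now shows that $H_k$ is false on $S$. Thus $C_b$ satisfies $H_b\wedge\neg H_k$, and $b\in G_k$. ∎

The new axiom is used only in the next lemma. Call $\beta$ a *separator* if $\mathrm{Ext}_i(\alpha,\beta\to Kh_i\zeta)$ is provable for all $\alpha$ and $\zeta$. Every $Kh_i$-formula is a separator.

**Lemma 15.** *Let $H$ be a $Kh_i$-formula and $(\pi_t)_{t\in R}$ a finite family of $i$-subjective formulas. Suppose that*

1. *$\vdash\pi_t\to Kh_i(H\vee\bigvee_{u\ne t}\pi_u)$ for every $t$;*
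2. *for all $t\ne u$ there is a separator $\beta$ such that one of $\pi_t,\pi_u$ provably implies $\beta$ and the other provably implies $\neg\beta$.*

*Then $\vdash\pi_t\to H$ for every $t$.*

*Proof.* For $S\subseteq R$, put $\zeta_S=H\vee\bigvee_{t\in S}\pi_t$. This formula is $i$-subjective, so $\vdash\zeta_S\to Kh_i\zeta_S$. Say that $S$ *spans* if $\vdash\zeta_R\to Kh_i\zeta_S$. Since $\vdash Kh_iH\to H$, it suffices to show that $\emptyset$ spans.

Otherwise, take a maximal $S$ that does not span. The set $R$ spans, and so does each $R\setminus\{t\}$ by the first hypothesis. Hence there are distinct $t,u\notin S$. Name them so that $\vdash\pi_t\to\beta$ and $\vdash\pi_u\to\neg\beta$ for a separator $\beta$. Put
$$\alpha=\zeta_{S\cup\{t\}},\qquad\alpha'=\zeta_{S\cup\{u\}},\qquad\theta=\beta\to Kh_i\zeta_S .$$
Then $\vdash\alpha'\to\theta$ and $\vdash\alpha\wedge\theta\to Kh_i\zeta_S$.

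Both $S\cup\{t\}$ and $S\cup\{u\}$ span, so $\vdash\alpha'\to Kh_i\alpha$ and $\vdash\alpha\to Kh_i\alpha'$. By monotonicity, $\vdash\alpha\to Kh_i(Kh_i\alpha\wedge\theta)$. Consequently
$$\vdash\alpha\wedge\big(Kh_i(Kh_i\alpha\wedge\theta)\to\theta\big)\to Kh_i\zeta_S .$$
Now $\mathrm{Ext}_i(\alpha,\theta)$ gives $\vdash Kh_i\alpha\to Kh_iKh_i\zeta_S$, and hence $\vdash Kh_i\alpha\to Kh_i\zeta_S$. Since $\vdash\zeta_R\to Kh_i\alpha$, the set $S$ spans, a contradiction. ∎

**Lemma 16.** *Suppose that all valid formulas of $\mathcal L_{k-1}$ are provable. If $B$ is stable, then $\vdash H_b\to H_k$ for all $b\in J\setminus B$. Hence $G_k$ is the least stable set.*

*Proof.* We apply Lemma 15 to $H_k$ and the formulas $\pi_T$ with $T\not\subseteq B$. Any two of them are separated by some $H_c$. Propositional reasoning gives
$$\vdash H_b\to\bigvee_{T\not\subseteq B}\pi_T\qquad(b\in J\setminus B).\tag{3}$$

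Let $T\not\subseteq B$. By stability, some $\gamma_{T,b}$ with $b\in T\setminus B$ is unsatisfiable, and hence refutable. Thus $\vdash K_i\psi_b\wedge\pi_T\to H_k$. Together with (3), this gives
$$\vdash K_i\psi_b\to H_k\vee\bigvee_{T'\not\subseteq B,\ T'\ne T}\pi_{T'} .$$
Since $\vdash\pi_T\to Kh_iK_i\psi_b$, the first hypothesis of Lemma 15 follows by monotonicity.

That lemma and (3) yield $\vdash H_b\to H_k$ for all $b\in J\setminus B$. By soundness $G_k\subseteq B$, and $G_k$ is itself stable by Lemma 14. ∎

**Theorem 17 (Completeness).** *For every formula, the following are equivalent: provability in $\mathsf{SKHD}$, validity on convex models, validity on Euclidean models, and validity on planning models.*

*Proof.* Each condition implies the next by Lemma 11 and Propositions 5, 8 and 9. It remains to show, by induction on $k$, that every consistent $\varphi\in\mathcal L_k$ is satisfiable.

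First, all the implications defining coherence of $k$-sketches are provable. For $k=0$ there are none. For $k\ge1$, the formulas $K_{i(b)}\psi_b\to H_b$ are instances of an axiom. If $b\preceq c$ and $c<k$, use (2) and the induction hypothesis. If $b\preceq k$ and $b<k$, use Lemma 16 with $B=G_k$. The case $b=c=k$ is trivial.

Let $\Phi$ consist of the subformulas of $\varphi$ and of the formulas $H_b$ and $K_{i(b)}\psi_b$ for $1\le b\le k$. Take as states the maximal consistent sets of members of $\Phi$ and their negations. Two states are $j$-related if they agree on the $K_j$- and $Kh_j$-formulas of $\Phi$. Letters and the formulas $H_b$ are evaluated by membership.

Truth in this sketch coincides with membership on $\Phi$, by induction. The only nontrivial case is a state containing $\neg K_j\chi$. The conjunction $\eta$ of its $K_j$- and $Kh_j$-literals is $j$-subjective. If $\vdash\eta\to\chi$, then $\vdash\eta\to K_j\chi$, contradicting consistency. So $\eta\wedge\neg\chi$ extends to a $j$-related state.

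The sketch is therefore coherent and satisfies $\varphi$ somewhere. Lemma 13 finishes the proof. ∎

### 4.2 Complexity

We use the facts that the epistemic logic $\mathrm{S5}_n$ has the finite model property, and that its satisfiability problem is in PSPACE and is PSPACE-hard for $n\ge2$ [5].

**Lemma 18.** *Given $\preceq$ on the indices up to $k$, satisfiability for $\mathcal L_k$ reduces in polynomial time to satisfiability for $\mathrm{S5}_n$.*

*Proof.* Take fresh letters $h_b$. Let the translation $*$ fix letters and $\bot$, commute with the Boolean connectives and the $K_j$, and satisfy
$$H_b^*=K_{i(b)}\psi_b^*\ \vee\bigvee_{1\le c<b,\ c\preceq b}H_c^*\ \vee\ \Big(K_{i(b)}h_b\wedge\bigwedge_{0\le c<b,\ b\preceq c}H_c^*\Big).$$
In a coherent sketch, interpret $h_b$ as $H_b$. By induction, $H_b^*$ is then equivalent to $H_b$.

Conversely, take a finite $\mathrm{S5}_n$-model and give $H_b$ the value of $H_b^*$. We show by induction on $b$ that this is a coherent $b$-sketch. Only $H_b\to H_c$ for $c<b$ and $b\preceq c$ needs proof. Each disjunct of $H_b^*$ implies $H_c^*$. For the third this is immediate. For the second it follows from transitivity of $\preceq$ and the induction hypothesis. For the first, $K_{i(b)}\psi_b\to H_c$ is a valid formula of $\mathcal L_{b-1}$, so it holds in every coherent $(b-1)$-sketch by Lemma 13.

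Thus $\varphi$ is satisfiable iff $\varphi^*$ is $\mathrm{S5}_n$-satisfiable. The formula $\varphi^*$ has polynomially many distinct subformulas. Introduce a letter $x_\chi$ for each, and let $\Delta$ be the conjunction of the equivalences defining these letters one connective at a time. If $d$ is the modal depth of $\varphi^*$, then $x_{\varphi^*}\wedge(K_1\cdots K_n)^d\Delta$ has polynomial length. It is equisatisfiable with $\varphi^*$, because by reflexivity it enforces $\Delta$ at all states within $d$ steps. ∎

**Theorem 19.** *Satisfiability on planning models is NP-complete for $n=1$ and PSPACE-complete for each $n\ge2$.*

*Proof.* The lower bounds come from propositional logic and $\mathrm{S5}_n$, using models without actions.

List the $Kh$-subformulas of the input as $H_1,\dots,H_m$, and compute $\preceq$ in stages $k=1,\dots,m$. At stage $k$, Lemma 18 decides $\mathcal L_{k-1}$. By (2), this settles $k\preceq c$ for $c<k$.

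To compute $G_k$, start with $B=\emptyset$. While $B$ supports some $T\not\subseteq B$, replace $B$ by $B\cup T$. By Lemma 14, $B$ stays inside $G_k$. After at most $m$ rounds it is stable, so it equals $G_k$ by Lemma 16. Finally, apply Lemma 18 to the input. The whole computation uses polynomial space.

Now let $n=1$. A coherent sketch satisfying a formula can be reduced to a single cell of polynomial size. Keep the designated state and, from its cell, one counterexample for each false $K$-subformula of the formula or of the $K\psi_b$.

Run the algorithm nondeterministically, storing only the set $E$ of pairs for which $b\not\preceq c$ has been established. At each stage, guess which pairs $(k,c)$ to establish and which sets $T$ to add. Certify each required satisfiability claim, including the final one, by guessing a small sketch. Check that it satisfies the formula and the implications $K\psi_b\to H_b$, and that $(b,c)\in E$ whenever $H_b$ is true and $H_c$ false.

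Such a sketch is coherent, so by Lemmas 13 and 14 every accepted claim is true. Conversely, suitable guesses compute $\preceq$ exactly at every stage. This is an NP procedure. ∎

The NP bound cannot be obtained by guessing a planning model. Let $\varphi_0=\top$ and
$$\varphi_{l+1}=Kh\big((Kp_l\vee K\neg p_l)\wedge\varphi_l\big)\wedge\neg Kh\,p_l\wedge\neg Kh\neg p_l .$$
An agent who can inspect $l$ unknown bits in turn satisfies $\varphi_l$. In any planning model, the sizes of the end cells of a terminating strategy sum to at most the size of its initial cell, by induction along the strategy. So every cell satisfying $\varphi_l$ has at least $2^l$ states.

## 5 Public recall

This section treats public planning models. Call a formula *$i$-rigid* if it is built from $Kh_i$-formulas and $\bot$ by Boolean connectives and arbitrary $K_j$. Let $\mathsf{SKHP}$ extend $\mathsf{SKH}$ by all formulas $\mathrm{Ext}_i(\alpha,K_i\delta)$ with $\delta$ $i$-rigid.

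This system proves $\mathrm{Ext}_i(\alpha,\theta)$ whenever $\theta$ is both $i$-rigid and $i$-subjective. So it extends $\mathsf{SKHD}$, and in it $K_i\delta$ is a separator for every $i$-rigid $\delta$.

**Proposition 20.** *$\mathsf{SKHP}$ is sound for public planning models. For $n\ge2$ it is strictly stronger than $\mathsf{SKHD}$.*

*Proof.* By Lemma 11, it suffices to show that twin $i$-cells agree on $K_i\delta$ for $i$-rigid $\delta$. As in Proposition 8, distinct twins lie on a closed walk $C_0,\dots,C_r=C_0$ of moves with one outcome, given by actions $a_1,\dots,a_r\in\mathbf A_i$.

Let $Q_t$ be the connected component of $C_t$ under $\bigcup_j\sim_j$. Public recall gives $Q_t\subseteq R_{a_t}[Q_{t-1}]$. The sizes $|Q_t|$ cannot increase along the closed walk, so they are equal, and $a_t$ is a bijection from $Q_{t-1}$ onto $Q_t$. By recall, its inverse preserves every $\sim_j$. Counting $\sim_j$-pairs around the walk shows that $a_t$ preserves them too.

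The composite of these isomorphisms has finite order. Hence every $i$-cell of $Q_{t-1}$ is a twin of its image under $a_t$. The isomorphisms therefore preserve $Kh_i$-formulas, and so all $i$-rigid formulas.

For strictness, take states $s,t,u$. Agent 2 confuses $s$ with $u$, and all other cells are singletons. The only action belongs to agent 1 and swaps $s$ and $t$. Let $p$ hold only at $s$, and $q$ only at $s$ and $t$. This is a planning model. The formula $\theta=K_1K_2Kh_1q$ holds at $t$ and fails at $s$, so $\mathrm{Ext}_1(p,\theta)$ fails at $s$. ∎

From now on, satisfiability, $\preceq$, $U$ and $G_k$ are defined with respect to public planning models, and provability refers to $\mathsf{SKHP}$.

**Lemma 21.** *Let $M$ consist of $U$ and finitely many copies of a finite epistemic frame, each with its own valuation. Suppose that each move from a cell of a copy is a set of cells of $U$, except that one agent $i$ may also have all the moves $\{C'\}$ from each $i$-cell $C$ to each of its copies $C'$. Then $M$ is covered by a public planning model.*

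*Proof.* Keep $U$. Replace every other state $s$ by the triples $(s,x,z)$ with $x\in\{0,1\}^{\mathbf I}$ and $z\in U\cup\{\star\}$. Put $(s,x,z)\sim_j(s',x',z')$ iff $s\sim_js'$ and $x_j=x'_j$.

If the exceptional moves are present, give $i$ one action for each copy. It sends $(s,x,z)$ to $(s',x,z)$, where $s'$ corresponds to $s$ in that copy. It maps cells onto cells, so everyone recalls it.

For each new $j$-cell $C$ and each move $Y$ into $U$ from the underlying cell, give $j$ a fresh action. It maps $C$ onto $\bigcup Y$, which is possible since $|C|>|U|$. It maps $(s,x,z)\notin C$ to $z$ when $z\in U$, and is undefined elsewhere. Because of the states with $z=\star$, it is available only at $C$.

Every other new cell, of any agent, includes a set $\{(s,x)\}\times U$ disjoint from $C$; for an agent other than $j$, flip $x_j$ if necessary. The image of such a cell is all of $U$. So everyone recalls this action as well, and the projection is a covering. ∎

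Consequently Lemma 13, and with it Lemma 18, holds in the public setting. Lemma 14 needs a finer notion of support, because the cells $C_b$ must now lie in copies of one frame.

Fix $k,i,J$ as before. Let $d$ be at least the modal depth of each of $H_1,\dots,H_k$, where $K_j$ and $Kh_j$ each count as one. Consider the $i$-rigid formulas built from the $H_b$ with $b\in J$. Their *degree* is their modal depth when these $H_b$ are treated as letters. For each bound on the degree, there are finitely many up to provable equivalence.

Two states are *$r$-equivalent* if they agree on these formulas up to degree $r$. The $j$-cells of $(r+1)$-equivalent states then realize the same $r$-equivalence classes.

A *$d$-profile* $\pi$ is a consistent conjunction that chooses $K_i\delta$ or $\neg K_i\delta$ for each such $\delta$ of degree at most $d$, up to equivalence. It provably implies $\pi_T$ for a unique $T=T(\pi)$. Say that $B$ *supports* $\pi$ if $\pi\wedge K_i\psi_b\wedge\neg K_i\psi_k$ is satisfiable for all $b\in T(\pi)\setminus B$. Call $B$ *$d$-stable* if $T(\pi)\subseteq B$ for every $d$-profile $\pi$ that it supports.

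**Lemma 22.** *If $B\subseteq G_k$ supports a $d$-profile $\pi$, then $T(\pi)\subseteq G_k$.*

*Proof.* Put $T=T(\pi)$, and assume $T\setminus B\neq\emptyset$. For $b\in T\setminus B$, choose a public planning model $M_b$ with an $i$-cell $C_b$ satisfying $\pi\wedge K_i\psi_b\wedge\neg K_i\psi_k$. We build a finite frame $\mathcal F$ whose states $w$ carry tuples $(f_b(w))_{b\in T\setminus B}$.

- At level $0$ there is one state for each tuple in $\prod_bC_b$ with $d$-equivalent components. These states form an $i$-cell, the *root*.
- If $w$ has level $l<d$ and its $j$-cell has not yet been created, create it. It consists of $w$ and a new state of level $l+1$ for each tuple $(t_b)$ that has $t_b\sim_jf_b(w)$ for all $b$ and has $(d-l-1)$-equivalent components.
- All remaining cells are singletons.

Each $f_b$ maps cells into cells. It maps the root onto $C_b$, since these cells have the same profile. It also maps every other cell containing a state of level less than $d$ onto a cell, by the property of $r$-equivalence noted above.

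Take a copy $\mathcal F_b$ for each $b$, with the valuation and the marks for $H_1,\dots,H_{k-1}$ pulled back along $f_b$. Corresponding $i$-cells have the same marks. Add $U$ and the following moves:

- each $i$-cell has a move with one outcome to each of its copies;
- each non-root cell $C$ has the moves $Y(C,c)$ of Lemma 13;
- each root $C$ has the moves $Y(C,c)\cup\{D_{ck}\}$ for $c\in T\cap B$.

The sets $Y(C,c)$ are defined because the marks come from public planning models.

We claim that $\chi\in\mathcal L_{k-1}$ has the same value at $w$ in $\mathcal F_b$ as at $f_b(w)$ in $M_b$, provided the level of $w$ plus the depth of $\chi$ is at most $d$. We use induction on $\chi$, for all copies at once.

In a modal case, the relevant cell of $w$ is mapped onto a cell, and its states have level at most one more than $w$. The induction hypothesis therefore applies throughout that cell and its copies. This settles the $K_j$ case.

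A formula $H_c$ marked true is witnessed by a move into $U$, except at a root with $c\in T\setminus B$. There it is witnessed by the move to the root of $\mathcal F_c$. If $H_c$ is marked false at $C$, apply Lemma 2(2) to the set of all copies of $C$ when $i(c)=i$, and to $\{C\}$ otherwise. This proves the claim.

In particular, every root satisfies $\pi_T\wedge\neg K_i\psi_k$. Lemma 2(2), applied to the set of roots, shows that $H_k$ is false there. By Lemma 21, $T\subseteq G_k$. ∎

**Theorem 23.** *$\mathsf{SKHP}$ is sound and complete for public planning models. Satisfiability on these models is NP-complete for $n=1$ and PSPACE-complete for each $n\ge2$.*

*Proof.* By Lemma 22, $G_k$ is $d$-stable. The $d$-profiles are $i$-subjective members of $\mathcal L_{k-1}$, their disjunction is provable, and any two differ on a separator $K_i\delta$. The proof of Lemma 16 therefore applies with the profiles satisfying $T(\pi)\not\subseteq B$ in place of the $\pi_T$. Given completeness for $\mathcal L_{k-1}$, it shows that $\vdash H_b\to H_k$ whenever $B$ is $d$-stable and $b\in J\setminus B$.

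The induction in Theorem 17 now gives completeness. Moreover, $G_k$ is the least $d$-stable set for every permitted $d$.

For $n=1$, all planning models are public, and the lower bounds for $n\ge2$ are as before. For the upper bound, we modify only the support test in the algorithm of Theorem 19. Take the least permitted $d$. Let $\chi^{(b)}$ be $\chi^*$ with its letters renamed apart for each $b$. Given $T\not\subseteq B$, test the $\mathrm{S5}_n$-satisfiability of
$$\Theta_{T,B}=\bigwedge_{b\in T\setminus B}\gamma_{T,b}^{(b)}\ \wedge\ K_i(K_1\cdots K_n)^d\bigwedge_{b,b'\in T\setminus B,\ c\in J}\big(H_c^{(b)}\leftrightarrow H_c^{(b')}\big).$$
This formula has polynomially many distinct subformulas, so the test takes polynomial space, as in Lemma 18.

A finite model of $\Theta_{T,B}$ yields one coherent sketch for each $b\in T\setminus B$, all on the same frame. They agree on the $H_c$ with $c\in J$ within $d$ steps of the designated $i$-cell. That cell thus has the same $d$-profile in all of them, and $B$ supports this profile by Lemma 13. By Lemma 22, the algorithm maintains $B\subseteq G_k$.

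Conversely, let $d'\ge d$ bound the modal depths of all the formulas $\Theta_{T,B}$. Suppose that $B$ supports a $d'$-profile $\pi$ with $T=T(\pi)\not\subseteq B$. Construct the frame $\mathcal F$ of Lemma 22 using $d'$. Interpret each $h_c$ as $H_c$ in the models $M_b$, and pull back the $b$-th set of letters along $f_b$.

At level $l$, the maps $f_b$ preserve epistemic formulas of depth at most $d'-l$, and the states $f_b(w)$ agree on all $H_c$ with $c\in J$. So $\Theta_{T,B}$ holds at the root. Hence, when no test succeeds, $B$ is $d'$-stable and equals $G_k$. ∎

## 6 Conclusion

This paper determined the logic of strategically *knowing how* on finite deterministic models with perfect recall. In such models, an action with several outcomes cannot lie on a cycle. What the language can express of this fact is exactly the anti-exchange law, and so the logic is that of finite convex hulls. Under public recall, a cycle also preserves what all agents know about the acting agent's know-how, which gives a stronger logic of the same complexity.

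Two questions remain open. We do not know whether the scheme of $\mathsf{SKHP}$ can be replaced by finitely many axioms when $n\ge2$. Our Euclidean models also have unbounded dimension, and we have not determined the logic of finite configurations in a fixed dimension.

## References

[1] C. Areces, P. Barceló, V. Cassano, P. F. Castro, S. Demri & R. Fervari (2026): *Satisfiability for Knowing How over Linear Plans is NP-complete.* arXiv:2605.19819.

[2] B. Bonet (2009): *Deterministic POMDPs Revisited.* UAI 2009.

[3] P. H. Edelman & R. E. Jamison (1985): *The Theory of Convex Geometries.* Geometriae Dedicata 19.

[4] R. Fervari, A. Herzig, Y. Li & Y. Wang (2017): *Strategically Knowing How.* IJCAI 2017. arXiv:1705.05254.

[5] J. Y. Halpern & Y. Moses (1992): *A Guide to Completeness and Complexity for Modal Logics of Knowledge and Belief.* Artificial Intelligence 54.

[6] P. L. Hammer & A. Kogan (1995): *Quasi-acyclic Propositional Horn Knowledge Bases: Optimal Compression.* IEEE Transactions on Knowledge and Data Engineering 7.

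[7] K. Kashiwabara, M. Nakamura & Y. Okamoto (2005): *The Affine Representation Theorem for Abstract Convex Geometries.* Computational Geometry 30.

[8] Y. Li (2023): *Tableaux for the Logic of Strategically Knowing How.* TARK 2023. arXiv:2307.05066.

[9] Y. Li & Y. Wang (2021): *Knowing How to Plan.* TARK 2021. arXiv:2106.11504.

[10] Y. Li & Y. Wang (2021): *Planning-based Knowing How: A Unified Approach.* Artificial Intelligence 296.

[11] M. L. Littman (1996): *Algorithms for Sequential Decision Making.* PhD thesis, Brown University.

[12] J. Marti (2020): *Conditional Logic is Complete for Convexity in the Plane.* arXiv:2006.00604.

[13] P. Naumov & J. Tao (2018): *Strategic Coalitions with Perfect Recall.* AAAI 2018. arXiv:1707.04298.

[14] M. Y. Vardi (1989): *On the Complexity of Epistemic Reasoning.* LICS 1989.
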